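# Which State Abstractions Can Be Learned? Screening, Replay, and Agnostic Rich-Observation Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the notions of state abstraction that are defined by conditional independences within one transition and hold in every Block MDP. These include bisimulation, inverse-model abstractions, and forward and backward kinematic inseparability. Such a notion supports sample-efficient learning if and only if it forces consecutive observations to be independent given the abstract transition, a property we call *screening*. If an exponentially large class contains one screening abstraction, polynomially many episodes suffice to evaluate and optimize any finite class of history-dependent policies, for any bounded trajectory-level objective. We assume no reachability and no realizability of values, policies or dynamics. Every other notion requires exponentially many episodes. For backward kinematic inseparability we obtain the minimax rate for evaluation, up to logarithmic and lower-order terms, and an oracle-efficient agnostic algorithm for memoryless policies.

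## 1 Introduction

An agent that acts from rich observations needs a compact summary of them in order to explore. The literature offers many definitions of a good summary, each with a matching training objective. Most are justified by what the agent could do if it already had the summary. But which of them can it learn while exploring?

Misra, Henaff, Krishnamurthy and Langford (2019) gave a partial answer. They introduced *kinematic inseparability* (KI), which groups observations with the same forward and backward dynamics, and showed that the backward half drives exploration when it is supplied to the agent. Their algorithm HOMER learns the abstraction, but requires both halves to be representable. It also requires reachable states and a policy class that is closed under policy improvement. They asked whether other abstractions have similar properties, and gave counterexamples for several objectives within their algorithmic template.

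The obstacle to a general answer is that a weaker abstraction need not predict anything. Under backward KI alone, the effect of an action can depend on the observation in an arbitrary, unlearnable way. There is then no model or optimal value function to fit, and an incorrect abstraction can predict better than a correct one.

In this paper we identify the exact boundary. An abstraction is *screening* if $x_h$ and $x_{h+1}$ are independent given the action and the two abstract states. Logged transitions can then be spliced together to simulate any policy. Screening also survives refinement, so we can test a candidate by checking that refining it never changes the simulation. This leads to four results.

1. **Screening suffices (Theorem 1).** If a class $\Phi$ contains a screening abstraction, all policies in a class $\Pi$ can be evaluated with sample complexity logarithmic in $|\Phi|$ and $|\Pi|$, and polynomial in the other parameters. Both the policies and the objective may depend on the whole history.
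2. **The rate for backward KI (Theorem 2).** With $N$ abstract states per step, $A$ actions and horizon $H$, the leading term is $\tilde O(NHA\ln(|\Pi||\Phi|)/\epsilon^2)$. Even with a known abstraction, $\Omega(NHA\ln|\Pi|/\epsilon^2)$ episodes are necessary.
3. **An agnostic reduction to classification (Theorem 3).** For memoryless policies, backward structure alone admits an oracle-efficient algorithm. This extends to low-rank MDPs.
4. **Nothing else suffices (Theorem 4).** Every notion in our family that does not imply screening requires $2^{\Omega(H)}$ episodes, for any algorithm.

## 2 Preliminaries

An episodic MDP has horizon $H$, $A\ge2$ actions, and a countable observation space $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$. An episode begins with $x_1\sim\mu$. After action $a_h$, the environment independently draws $r_h\sim R(x_h,a_h)$ and, if $h<H$, $x_{h+1}\sim T(\cdot\mid x_h,a_h)$. We discard observations that the uniformly random policy visits with probability zero.

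A policy may be randomized and may depend on the whole history. Its value is
$$V(\pi)=\mathbb E_\pi[f(x_1,a_1,r_1,\dots,x_H,a_H,r_H)],$$
where the *score* $f$ is a known function with values in $[0,1]$. The usual normalized return is a special case. Throughout, $\epsilon,\delta\in(0,1)$.

**Abstractions.** An abstraction is a map $\phi:\mathcal X\to[N]$. For a transition $(x,a,x')$ we write $s=\phi(x)$ and $s'=\phi(x')$. A Block MDP with decoder $\phi$ has $T(x'\mid x,a)=p(s'\mid s,a)\,q(x'\mid s')$. Here and below, $p$ and $q$ may depend on the time step.

**Function classes.** The agent has a finite class $\Phi$ of abstractions and a finite class $\Pi$ of policies. Our guarantees are *agnostic*: nothing is assumed about how $\Pi$ relates to the environment. For Theorem 3, a class $\mathcal G$ of subsets of $\mathcal X$ replaces $\Phi$. We identify sets with their indicators.

**Computational oracle.** Only Theorem 3 uses an oracle. There $\Pi$ consists of memoryless rules $\pi(a\mid x)$. Given transitions with real weights $c_i$, the oracle returns
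$$\operatorname*{argmax}_{g,g'\in\mathcal G,\ \pi\in\Pi}\ \sum_i c_i\,g(x_i)\,\pi(a_i\mid x_i)\,g'(x_i'). \tag{1}$$
This is cost-sensitive classification of transitions, with a one-bit bottleneck on each observation.

## 3 Screening State Abstraction

**Definition 1 (Screening).** An abstraction $\phi$ is *screening* if there are distributions $q(\cdot\mid s,a,s')$ on $\phi^{-1}(s')$ such that
$$T(x'\mid x,a)=p(s'\mid x,a)\,q(x'\mid s,a,s'),\qquad\text{where } p(s'\mid x,a):=T(\phi^{-1}(s')\mid x,a).$$
It is *backward KI* if $q$ depends only on $s'$. It is *forward KI* if $T(\cdot\mid x,a)$ depends only on $(s,a)$.

Both KI notions are special cases of screening. Screening places no restriction on $p(s'\mid x,a)$ or on the rewards, so every abstract state may contain an arbitrary contextual bandit problem.

Write $\phi\times\phi'$ for the abstraction $x\mapsto(\phi(x),\phi'(x))$. The following property, which bisimulation lacks, is what makes screening learnable.

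**Lemma 1 (Refinement).** *If $\phi$ is screening, then so are $\phi\times\phi'$ and $\phi'\times\phi$ for every $\phi'$. The same holds for backward KI.*

All proofs appear in the appendices.

### 3.1 Simulation with an Oracle Screening Abstraction

We handle two cases together, writing $k=1$ for screening and $k=0$ for backward KI. An abstraction is *valid* if it has the corresponding property. Under an abstraction $\chi$, step 1 of a trajectory has the *label* `start`, and step $h\ge2$ has the label
$$(h,\chi(x_{h-1}),a_{h-1},\chi(x_h))\ \text{ if }k=1,\qquad (h,\chi(x_h))\ \text{ if }k=0 .$$
A member of $\Phi$ has at most $S:=HN^{k+1}A^k$ labels, and a product of two members has at most $S^2$. If $\chi$ is valid, then given the label $b$ of step $h$ and everything preceding $x_h$, the law of $x_h$ is a fixed distribution $q_b$.

A *record* of step $h$ is a segment $(x_{h-1},a_{h-1},x_h,a_h,r_h,x_{h+1})$ of an episode in which $a_h$ was chosen uniformly, omitting entries outside the horizon. Its *entry label* is the label of step $h$, and its *exit label* is that of step $h+1$.

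> **Algorithm 1: REPLAY$(\pi,\chi,D,n)$**
>
> 1. Sort the records in $D$ into queues by entry label, in order of collection.
> 2. Simulate $n$ episodes without refilling the queues. Each begins at `start` with an empty history and repeats the following $H$ times.
>    - Pop records from the current label's queue until one is accepted. A record is accepted with probability $\pi(a_h\mid\text{simulated history},x_h)$.
>    - Append its $(x_h,a_h,r_h)$ to the history and move to its exit label.
>    - If the queue runs out first, the episode *stalls* and scores $0$.
> 3. Return the mean score $\hat v$ and the fraction $\hat\sigma$ of stalled episodes.

**Lemma 2 (Exact simulation).** *Let $\chi$ be valid, and let the records come from independent episodes. The simulated episodes can be coupled with $n$ independent real episodes of $\pi$ so that each agrees with its partner until it stalls.*

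## 4 Learning Abstractions for Strategic Exploration

Now suppose only that $\Phi$ contains an unknown valid $\phi^\star$. Our main algorithm keeps a pool $\Psi_h$ of exploration policies for each step. The procedure COLLECT$(m)$ runs $m$ episodes for each $h\le H-k$ and each $\pi\in\Psi_h$. Such an episode follows $\pi$ before step $h$, acts uniformly from step $h$ on, and contributes one record, of step $h+k$. If $k=1$, another $m$ uniformly random episodes supply records of step 1.

Let $L=\ln(|\Pi||\Phi|/\delta)+c_0\ln(2SA/\epsilon)$, for a large absolute constant $c_0$.

> **Algorithm 2: STITCH**
>
> Set $\eta=\epsilon/6$ and $n=\lceil L/\eta^2+4S^2L/\eta\rceil$. Initialize every $\Psi_h$ with the uniform policy. Repeat:
>
> 1. Draw fresh data $D\leftarrow$ COLLECT$(4A^{k+1}n)$.
> 2. Run REPLAY$(\pi,\phi\times\phi',D,n)$ for all $\pi\in\Pi$ and $\phi,\phi'\in\Phi$.
> 3. Say that $\phi$ *certifies* $\pi$ if, as $\phi'$ ranges over $\Phi$, all stall fractions are at most $\eta$ and all estimates are within $4\eta$ of each other.
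> 4. If every $\pi$ is certified, return for each $\pi$ any one of its certifying estimates as $\hat V(\pi)$. Otherwise, add one uncertified policy to every $\Psi_h$.

### 4.1 An Oracle-Efficient Algorithm

STITCH enumerates $\Pi$ and $\Phi$. For memoryless policies and additive rewards, backward structure lets us replace enumeration by oracle (1). Given a bound $d\ge1$ on the VC dimension of $\mathcal G$, set
$$C=2d,\quad \alpha=\frac{\epsilon}{4H},\quad J=\Big\lceil\frac{4C}{\alpha}\Big\rceil+1,\quad \lambda=\frac{4JC}{\alpha},\quad K=\frac{\lambda}{\alpha},\quad \tau=\frac{\alpha}{HK}.$$
Let $\nu_h$ be the law of $x_h$ under a uniformly chosen member of $\Psi_h$. Writing a rule $\pi$ in place of an action means averaging over $a\sim\pi(\cdot\mid x)$.

The primitive SEARCH$(F)$ estimates an objective $F$ from fresh episodes and calls the oracle once. It either returns an argument with $F>\tau/3$, or reports that $F\le\tau$ everywhere. Appendix C gives its implementation.

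> **Algorithm 3: FRONTIER**
>
> **PLAN$(\text{reward},h)$.** For $t=h,\dots,1$, start from any $\hat\pi_t\in\Pi$, and let $Q_t(x,a)$ be the expected reward-to-go when $\hat\pi_{t+1:h}$ is followed afterwards. While SEARCH returns a pair $(g,\pi)$ for
> $$\mathbb E_{x\sim\nu_t}\big[g(x)\,(Q_t(x,\pi)-Q_t(x,\hat\pi_t))\big],\tag{2}$$
> replace $\hat\pi_t$ by $\pi$ on the set $g$. Return $\hat\pi_{1:h}$.
>
> **CONTRAST$(h)$.** Set $B=\emptyset$. While SEARCH returns a triple $(g,\pi,g')$ for
> $$\mathbb E_{x\sim\nu_h}\big[g(x)\,(T(g'\setminus B\mid x,\pi)-\lambda\,\nu_{h+1}(g'))\big],\tag{3}$$
> set $B\leftarrow B\cup g'$. Return $B$.
>
> **Main loop.** Initialize every $\Psi_h$ with the uniform policy. For $h=1,\dots,H-1$:
>
> 1. Compute $B\leftarrow$ CONTRAST$(h)$ and $\hat\pi\leftarrow$ PLAN$(\mathbf 1\{x_{h+1}\in B\},h)$.
> 2. Estimate $\mathbb P_{\hat\pi}[x_{h+1}\in B]$ to within $\alpha/4$. If the estimate exceeds $3\alpha/4$, add $\hat\pi$ to $\Psi_{h+1}$ and return to step 1.
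>
> Output PLAN$(R,H)$.

CONTRAST gathers sets that real transitions can enter far more often than the current pool does. Their union serves as a single exploration reward.

## 5 Theoretical Analysis

**Theorem 1 (Main Result).** *Suppose $\Phi$ contains a screening abstraction, and let $S=N^2AH$. For any finite $\Pi$ and any score $f$, with probability at least $1-\delta$, STITCH with $k=1$ returns estimates satisfying*
$$|\hat V(\pi)-V(\pi)|\le\epsilon\quad\text{for all }\pi\in\Pi. \tag{4}$$
*The number of episodes is*
$$\tilde O\Big(A^2HS^2\Big(\frac1{\epsilon^2}+\frac{S^2}{\epsilon}\Big)\ln\frac{|\Pi||\Phi|}{\delta}\Big).$$
*In particular, the maximizer of $\hat V$ is $2\epsilon$-optimal in $\Pi$.*

**Why can an incorrect abstraction certify safely?** Fix $\pi$, and arrange the replays in a table indexed by $(\phi,\phi')$. By Lemma 1, the whole row and the whole column of $\phi^\star$ consist of valid simulations. The row certifies $\pi$ once the pools cover it. The column meets every other row, so any row whose entries agree is accurate. The algorithm never needs to identify $\phi^\star$.

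**Theorem 2 (Rate for backward KI).**

*(a) If $\Phi$ contains a backward KI abstraction, a two-stage version of STITCH achieves (4) with probability at least $1-\delta$ using*
$$\tilde O\Big(\Big(\frac{NHA}{\epsilon^2}+\frac{(NH)^5A}{\epsilon}\Big)\ln\frac{|\Pi||\Phi|}{\delta}\Big)\ \text{ episodes.}$$

*(b) Let $N\ge3$, $H\ge2\log_2N+4$, $\epsilon\le1/16$, and let $M\ge32+\log_2(NHA)$ be an integer. There is a class $\Pi$ with $\ln|\Pi|=\Theta(M)$, and a family of Block MDPs with a common known decoder, on which achieving (4) with probability $1/2$ requires $\Omega(NHA\ln|\Pi|/\epsilon^2)$ episodes.*

Thus, when $\ln|\Phi|=O(\ln|\Pi|)$ and $\epsilon$ is small, not knowing the abstraction costs only logarithmic factors.

The oracle-efficient guarantee uses a time-reversed analogue of policy completeness. It asks that $\mathcal G$ contain the Bayes classifier for distinguishing any two roll-in distributions by their next observation.

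**Assumption 1 (Backward completeness).** The class $\mathcal G$ contains $\mathcal X$ and has VC dimension at most $d$. For each $h<H$ and each absolutely summable $\zeta$ on observation-action pairs at step $h$, some member of $\mathcal G$ agrees on $\mathcal X_{h+1}$ with
$$\Big\{x':\ \textstyle\sum_{x,a}\zeta(x,a)\,T(x'\mid x,a)>0\Big\}.$$

There are two main examples.

- If $\Phi$ contains a backward KI abstraction, these sets are unions of its cells. We can take $\mathcal G=\{\phi^{-1}(I):\phi\in\Phi,\ I\subseteq[N]\}$, with $d\le N+\log_2|\Phi|$.
- Suppose $T(x'\mid x,a)=\langle\gamma(x,a),\beta(x')\rangle\,\omega(x')$ in dimension $r$, where $\beta$ lies in a finite class $\mathcal B$, while $\gamma$ and $\omega>0$ are arbitrary and unknown. Then halfspaces over $\mathcal B$ suffice, with $d=O(r+\log|\mathcal B|)$.

**Theorem 3 (Oracle efficiency).** *Let $f=\sum_hr_h\le1$ with nonnegative rewards, and let $\Pi$ be any finite class of memoryless rules. Under Assumption 1, with probability at least $1-\delta$, FRONTIER returns a policy with*
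$$V(\hat\pi)\ge\max_{\pi\in\Pi^H}V(\pi)-\epsilon .$$
*The numbers of episodes, oracle calls and other operations are $\mathrm{poly}(d,A,H,1/\epsilon,\ln(|\Pi|/\delta))$.*

This is the reward guarantee of HOMER without its forward abstraction, policy completeness or reachability. In exchange, our oracle searches over $\Pi$ and $\mathcal G$ jointly, our exponents are larger, and the output is a decision list over $\Pi$.

## 6 Can a Weaker Abstraction Be Learned?

An *axiom* is a statement $\mathsf U\perp\mathsf V\mid\mathsf W$ with $\mathsf U,\mathsf V,\mathsf W\subseteq\{s,x,a,s',x'\}$. An abstraction $\phi$ satisfies it if it holds for every transition under every *abstract policy* $a_h\sim\pi_h(\cdot\mid\phi(x_h))$.

An axiom is *admissible* if the decoder of every Block MDP satisfies it. A *notion of abstraction* is any set of admissible axioms. An axiom is *separating* if $x,x'\notin\mathsf W$, and one of $\mathsf U,\mathsf V$ contains $x$ while the other contains $x'$.

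| Notion | Axioms | Separating? |
|---|---|---|
| Forward KI | $x\perp x'\mid s,a$ | yes |
| Backward KI | $(x,a)\perp x'\mid s'$ | yes |
| Screening | $x\perp x'\mid s,a,s'$ | yes |
| Bisimulation (dynamics) | $x\perp s'\mid s,a$ | no |
| Inverse model (Pathak et al., 2017) | $a\perp(x,x')\mid s,s'$ | no |
| Previous state and action (Du et al., 2019) | $(s,a)\perp x'\mid s'$ | no |
| Markov conditions (Allen et al., 2021) | inverse model, and $s\perp x'\mid s'$ | no |

**Theorem 4 (Dichotomy).** *Let $\mathcal N$ be a notion of abstraction.*

*(a) If $\mathcal N$ contains a separating axiom, then every abstraction satisfying $\mathcal N$ is screening, and Theorem 1 applies.*

*(b) Otherwise, for each $H$ there is a family of MDPs with $A=2$, and classes with $|\Phi|=|\Pi|=2^H$ and $N\le2H+2$, such that in every member:*

- *some $\phi\in\Phi$ satisfies $\mathcal N$ and is a bisimulation for both dynamics and rewards;*
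- *$\Pi$ contains an optimal memoryless policy.*

*Any algorithm that finds a $1/2$-optimal policy with probability at least $1/2$ in every member needs at least $2^{H-1}-2$ episodes.*

The boundary is the same for weak and strong meanings of learnability. Part (a) allows arbitrary policies and objectives. Part (b) concerns problems that become small tabular MDPs once $\phi$ is revealed.

In the hard instances, the observation stores every past action under a one-time pad. To an abstract policy, the irrelevant part of this memory looks like noise. Other policies can read the pads and steer the memory, which makes exponentially many abstractions equally plausible.

## 7 Related Work

Later algorithms for Block and low-rank MDPs improved HOMER's rates and removed reachability (Zhang et al., 2022; Mhammedi et al., 2023a,b). Rohatgi and Foster (2025) identified a minimal oracle for reward-free exploration in Block MDPs. All of these use a class that represents the forward dynamics.

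For agnostic policy search, importance sampling needs a number of episodes exponential in $H$ (Kearns et al., 1999). Low rank alone does not give a polynomial bound (Sekhari et al., 2021). Krishnamurthy et al. (2025) prove further lower bounds, and solve Block MDPs without a decoder class by combining two forms of reset access. We use a class of abstractions and ordinary episodes.

The closest work on backward structure is by Huang et al. (2023). They estimate occupancies of memoryless policies in low-rank MDPs, given a class containing the full density features. They enumerate policies and leave computational efficiency open. Theorem 3 is oracle-efficient and needs only classifiers. Its proof borrows their recursively clipped occupancies. For backward KI with memoryless policies and additive rewards, an inefficient polynomial bound can also be obtained from OLIVE (Jiang et al., 2017), using cell-averaged values. Hao et al. (2024) study backward abstractions for off-policy evaluation.

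Several of our components come from earlier work.

- Replay by rejection sampling is due to Li et al. (2011), and its per-state version to Mandel et al. (2016). Tang et al. (2022) apply it to learned Block MDP states.
- Comparing candidates on common refinements follows the tournament of Xie and Jiang (2021).
- Exploring with a policy that cannot yet be evaluated goes back to Kearns and Singh (2002).
- PLAN combines PSDP (Bagnell et al., 2003) with the multi-group decision lists of Tosh and Hsu (2022) and Globus-Harris et al. (2022).
- Theorem 4(b) builds on the tree of Modi et al. (2020), who proved that bisimulations are hard to learn. Our padding makes every other non-separating admissible axiom hold as well.

## 8 Conclusion

Among one-step conditional-independence relaxations of the Block MDP, screening is exactly what makes learning sample-efficient. Two questions remain. We do not know whether general screening abstractions admit an oracle-efficient algorithm. Our classification also leaves out multi-step conditions, such as those behind multi-step inverse models.

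# Appendices

## A Properties of Screening and Replay

**Proof of Lemma 1.** Condition on $(x,a)$, on $\phi(x')=s'$ and on $\phi'(x')=t'$. The law of $x'$ is then $q(\cdot\mid s,a,s')$ conditioned on $\{\phi'=t'\}$. This depends only on $(s,a,s',t')$, and in the backward case only on $(s',t')$. ∎

**Proof of Lemma 2.** Condition on the entry labels of all records, which fixes the layout of the queues. Call $(x_h,a_h,r_h,\text{exit label})$ the *content* of a record. The contents are independent. By validity, a content $(x,a,r,b')$ in queue $b$ has the following law, whichever policy produced it: $x\sim q_b$, $a$ is uniform, $r\sim R(x,a)$, and independently $b'$ has the law $P(b'\mid x,a)$ of the next label.

When an episode stalls, complete it using fresh imaginary contents with these laws, leaving the real queues untouched. Then every content examined is a fresh draw, independent of the simulation so far.

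An examined record shows $(x,a)$ and is accepted with probability $q_b(x)\,\pi(a\mid\text{history},x)/A$. So acceptance has probability exactly $1/A$, and the accepted content has $x\sim q_b$ and $a\sim\pi(\cdot\mid\text{history},x)$. Its reward has law $R(x,a)$. The next accepted observation has conditional law
$$\sum_{b'}P(b'\mid x,a)\,q_{b'}=T(\cdot\mid x,a).$$
Since $q_{\texttt{start}}=\mu$, each completed episode has the law of a real episode of $\pi$, conditionally on all earlier ones. ∎

We next control stalls. If $X$ is a sum of independent $\{0,1\}$ variables, Markov's inequality applied to $e^{\pm X}$ shows that each side of
$$\tfrac12\mathbb EX-L\le X\le2\,\mathbb EX+L \tag{5}$$
fails with probability at most $e^{-L}$.

Call the labels of $\phi^\star$ *true labels*. Let $\mathbb P_\pi[c]$ be the probability that $\pi$ visits $c$, and let $\Psi_h[c]=\sum_{\pi'\in\Psi_h}\mathbb P_{\pi'}[c]$. Say that $\pi$ is *$(\Lambda,\theta)$-covered* if
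$$\mathbb P_\pi[c]\le\Lambda\,\Psi_h[c]+\theta\quad\text{for every }h\text{ and every true label }c\text{ of step }h.$$

**Lemma 3.** *Fix the pools, a policy $\pi$, an integer $\Lambda\ge1$, and a product $\chi$ of $\phi^\star$ with a member of $\Phi$. Run REPLAY$(\pi,\chi,D,n)$ with $D=$ COLLECT$(4\Lambda A^{k+1}n)$. With probability at least $1-6S^2e^{-L}$:*

*(a) $|\hat v-V(\pi)|\le\hat\sigma+\sqrt{L/n}$.*

*(b) If $\pi$ is $(\Lambda,\theta)$-covered, then $\hat\sigma\le2A^kS\theta+2S^2L/n$.*

*(c) If $k=0$, then $\pi$ is $(16\Lambda,\ 2\hat\sigma+4L/n)$-covered.*

**Proof.** The abstraction $\chi$ is valid by Lemma 1. Part (a) follows from Hoeffding's inequality for the completed episodes, whose mean score is within $\hat\sigma$ of $\hat v$.

For a label $b$ of $\chi$, let $Y_b$ count the completed episodes that visit $b$. By Lemma 2, $Y_b\sim\mathrm{Bin}(n,\mathbb P_\pi[b])$.

Mark every accepted real record, and mark each unexamined record independently with probability $1/A$. Reveal the marks in order of examination, with the unexamined records last. Given the entry labels and everything revealed earlier, each mark has probability $1/A$. Every record is revealed exactly once, so the marks are i.i.d. and independent of the entry labels. Hence the number $Z_b$ of marked records in queue $b$ is a sum of independent $\{0,1\}$ variables. The same is true of the total over any set of queues.

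*Part (b).* If an episode stalls at $b$, that queue is exhausted, so its $Z_b$ marked records were accepted by $Z_b$ other episodes. The number of stalls at $b$ is therefore at most $(Y_b-Z_b)_+$.

Let $b$ belong to step $h+k$. Let $\kappa(b\mid c)$ be its probability given the true label $c$ at step $h$, when actions are uniform from step $h$ on. Since $x_h\sim q_c$, this does not depend on the roll-in. Only $k$ actions lie between the two steps, so
$$\mathbb P_\pi[b]\le A^k\sum_c\mathbb P_\pi[c]\,\kappa(b\mid c),\qquad \mathbb EZ_b=4n\Lambda A^k\sum_c\Psi_h[c]\,\kappa(b\mid c).$$
Put $\theta_b=A^k\theta\sum_c\kappa(b\mid c)$, so that $\sum_b\theta_b\le A^kS\theta$. Coverage gives
$$\mathbb EZ_b\ge4n(\mathbb P_\pi[b]-\theta_b).$$
When $k=1$, the extra episodes give the same inequality for `start` with $\theta_b=0$. By (5), $Y_b-Z_b\le2n\theta_b+2L$. Summing over at most $S^2$ labels proves (b).

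*Part (c).* For a true label $c$ of step $h$, let $Y_c$ and $Z_c$ be the totals over the labels refining $c$. Then $\mathbb EZ_c=4\Lambda n\Psi_h[c]$. Each episode that visits $c$ either stalls or uses one of these marked records. By (5),
$$\tfrac n2\,\mathbb P_\pi[c]-L\le Y_c\le Z_c+n\hat\sigma\le8\Lambda n\Psi_h[c]+L+n\hat\sigma .$$
Rearranging proves (c). In total we used at most $2+2S^2+2S\le6S^2$ tail bounds. ∎

## B Analysis of STITCH

We use the following *doubling argument* twice. Suppose a policy with $\mathbb P_\pi[c]>\Psi_h[c]+\theta$ is added to $\Psi_h$. Then $\Psi_h[c]+\theta$ was below 1 and at least doubles. This can happen at most $\lceil\log_2(1/\theta)\rceil$ times for each true label $c$.

Each round uses fresh data, so Lemma 3 applies conditionally on earlier rounds. Both algorithms below stop within $\tilde O(S)$ rounds as long as the tail bounds hold. Those rounds use at most $|\Pi||\Phi|\cdot\mathrm{poly}(S,A,1/\epsilon)$ tail bounds. By the choice of $L$, all of them hold with probability at least $1-\delta$, and we work on this event.

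### B.1 Proof of Theorem 1

Let $\theta=\eta/(4A^kS)$.

*Certificates are accurate.* Suppose $\phi$ certifies $\pi$. The replay under $\phi\times\phi^\star$ has $\hat\sigma\le\eta$, so its estimate is within $2\eta$ of $V(\pi)$ by Lemma 3(a). Every certifying estimate is therefore within $6\eta=\epsilon$ of $V(\pi)$.

*Covered policies are certified.* Suppose $\pi$ is $(1,\theta)$-covered. By Lemma 3(b), every replay under $\phi^\star\times\phi'$ has $\hat\sigma\le\eta/2+\eta/2$. By Lemma 3(a), all of their estimates are within $2\eta$ of $V(\pi)$. Hence $\phi^\star$ certifies $\pi$.

*Termination.* Every round but the last adds a policy that is not $(1,\theta)$-covered. By the doubling argument there are at most $\bar R=S\lceil\log_2(1/\theta)\rceil+1$ rounds. Each uses at most $(H\bar R+1)\cdot4A^2n$ episodes, which gives the stated bound. ∎

### B.2 Proof of Theorem 2(a)

Here $k=0$ and $S=NH$. The first stage builds small pools using only stall counts. The second stage evaluates once. Keep $\eta$ and $n$ as in STITCH, and set
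$$\eta_0=\frac{\eta}{12S},\qquad\theta_0=\frac{\eta_0}{4S},\qquad n_0=\Big\lceil\frac{4S^2L}{\eta_0}\Big\rceil,\qquad n_1=\Big\lceil\frac{22L}{\theta_0}\Big\rceil .$$

**Stage 1.** In each round, run all replays with $n_0$ episodes on fresh data COLLECT$(64An_0)$. Say that $\pi$ *passes* if, for some $\phi$, all the replays under $\phi\times\phi'$ have stall fraction at most $\eta_0$. Lemma 3 with $\Lambda=16$ has two consequences.

- A $(16,\theta_0)$-covered policy passes, by taking $\phi=\phi^\star$.
- A passing policy is $(256,3\eta_0)$-covered, by taking $\phi'=\phi^\star$.

The stage ends when all policies pass. Otherwise, take a failing $\pi$, and run it and every pool member $n_1$ times each. For each cell $E=\phi^{-1}(i)\cap\mathcal X_h$ with $\phi\in\Phi$ and $h\ge2$, let $Y(E)$ count the visits by $\pi$. Let $Z(E)$ count the total visits by members of $\Psi_h$. Add $\pi$ to $\Psi_h$ exactly when some cell at step $h$ satisfies
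$$Y(E)>4Z(E)+6L. \tag{6}$$

*Some pool grows.* Since $\pi$ fails, some true label has $\mathbb P_\pi[c]>16\Psi_h[c]+\theta_0$. This label is not `start`, because $\Psi_1$ is nonempty. For the corresponding cell, (5) gives
$$Y>8n_1\Psi_h[c]+11L-L\ge4Z+6L .$$

*Every addition makes progress.* If (6) holds, then (5) gives $\mathbb P_\pi[E]-\Psi_h[E]>L/(2n_1)$. The left side equals $\sum_c(\mathbb P_\pi[c]-\Psi_h[c])\,q_c(E)$. So some true label of step $h$ satisfies
$$\mathbb P_\pi[c]-\Psi_h[c]>\frac{L}{2Nn_1}\ge\frac{\theta_0}{46N}.$$
By the doubling argument, each pool has size $\tilde O(N)$, and there are $\tilde O(S)$ rounds. The stage uses $\tilde O(S^2(An_0+n_1))=\tilde O(S^5AL/\epsilon)$ episodes.

**Stage 2.** Every policy is now $(256,\eta/(4S))$-covered. Run one round of STITCH on COLLECT$(1024An)$. The argument of Section B.1, with $\Lambda=256$, shows that all policies are certified and that (4) holds. This uses $\tilde O(SAn)=\tilde O(SAL/\epsilon^2+S^3AL/\epsilon)$ episodes. ∎

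### B.3 Proof of Theorem 2(b)

Let $N'=\lfloor(N-1)/2\rfloor$. The first $\lceil\log_2N'\rceil$ actions select one of $N'$ lanes through a binary tree. At each later step, the agent either stays in its lane or exits to a *bandit state* specific to that lane and step. A bandit state leads to a sink. There are at most $N$ states per step, and $W=\Omega(NH)$ bandit states in total.

Bandit state $b$ emits $(b,i)$ with $i$ uniform in $[M]$. All other states emit their own names and give no reward. Let $\Delta=8\epsilon$. At $(b,i)$, action $0$ gives reward $\mathrm{Ber}(1/2)$, and action $a\ne0$ gives $\mathrm{Ber}(1/2+\Delta\xi_{b,a,i})$. The $D_0=W(A-1)M$ signs $\xi_{b,a,i}$ are independent and uniform. The score is the total reward.

For each $b$, each $a\neq0$ and each $I\subseteq[M]$, include the policy that goes to $b$, plays $a$ if $i\in I$, and plays $0$ otherwise. Then $\ln|\Pi|=\Theta(M)$, and this policy has value $\frac12+\frac\Delta M\sum_{i\in I}\xi_{b,a,i}$.

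Suppose (4) holds. For each $(b,a)$, the set $I$ with the largest estimate differs from $\{i:\xi_{b,a,i}=1\}$ in at most $2\epsilon M/\Delta=M/4$ places. So we recover $\xi$ to Hamming distance $D_0/4$. A Hamming ball of this radius has probability at most $e^{-D_0/8}$. By Fano's inequality, success with probability $1/2$ requires mutual information at least $D_0/16-\ln2$ between $\xi$ and the data.

This information is at most the average KL divergence from the MDP in which all bandit rewards are fair coins. By the chain rule, each episode contributes at most $4\Delta^2$. Hence $\Omega(D_0/\epsilon^2)$ episodes are necessary. ∎

## C Analysis of FRONTIER

For a measure $w$ and a function $F$, write $w(F)=\sum_xw(x)F(x)$.

### C.1 Implementing SEARCH

For (2), draw $x\sim\nu_t$, take a uniform action $a$, and observe the reward-to-go $G$ under $\hat\pi_{t+1:h}$. Then
$$g(x)\,AG\,\big(\pi(a\mid x)-\hat\pi_t(a\mid x)\big)$$
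is an unbiased estimate. It has the form (1) because $\sum_{a'}\pi(a'\mid x)=1$. We fill the $x'$ slot with one fixed dummy observation. This multiplies the objective by $g'(\text{dummy})\in\{0,1\}$, which does not affect positive maxima since $\mathcal X\in\mathcal G$.

For (3), draw $x\sim\nu_h$, a uniform action $a$, its successor $x'$, and an independent $\tilde x\sim\nu_{h+1}$. Give the real transition $(x,a,x')$ weight $A\,\mathbf 1\{x'\notin B\}$, and give the imposter $(x,a,\tilde x)$ weight $-\lambda A$. This is again unbiased.

Both estimates are bounded in absolute value by $O(\lambda A)$. By Sauer's lemma and symmetrization, $\tilde O((\lambda A/\tau)^2(d+\ln(|\Pi|/\delta)))$ samples make them uniformly accurate to $\tau/3$. SEARCH returns the empirical maximizer if its estimate exceeds $2\tau/3$, and otherwise reports $F\le\tau$.

We show below that there are polynomially many calls. By a union bound, we may assume that all calls, and all estimates in step 2 of the main loop, are correct.

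### C.2 Termination

**Lemma 4.** *For each $h<H$ there is a measure $\rho$ on $\mathcal X_{h+1}$, of mass at most $C$, such that $T(\cdot\mid x,a)\le\rho$ for all $x\in\mathcal X_h$ and all $a$.*

**Proof.** Suppose the rows $T(\cdot\mid x,a)$ spanned more than $d$ dimensions. Their linear combinations would then realize every sign pattern on some $d+1$ points, contradicting Assumption 1. So their span has dimension $r\le d$.

We now take a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose $r$ rows whose absolute determinant, in coordinates for the span, is at least half of the supremum. By Cramer's rule, every row is a combination of these with coefficients in $[-2,2]$. Let $\rho$ be twice their sum. ∎

*PLAN.* Each update raises $\nu_t(Q_t(\cdot,\hat\pi_t))\in[0,1]$ by more than $\tau/3$. There are at most $3/\tau$ updates per step.

*CONTRAST.* If (3) exceeds $\tau/3$, then so does its inner difference at some $x$. By Lemma 4,
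$$\rho(g'\setminus B)>\tau/3+\lambda\,\nu_{h+1}(g').$$
The successive sets $g'\setminus B$ are disjoint. Summing shows that there are at most $3C/\tau$ updates, and that
$$\nu_{h+1}(B)\le C/\lambda. \tag{7}$$

*Main loop.* Consider the envelope $x'\mapsto\max_{\pi\in\Psi_{h+1}}\mathbb P_\pi[x']$, which is at most $\rho$. While $|\Psi_{h+1}|\le J$, inequality (7) shows that the envelope has mass at most $JC/\lambda=\alpha/4$ on $B$. An added policy visits $B$ with probability above $\alpha/2$, so it raises the total mass of the envelope by more than $\alpha/4$. By induction there are fewer than $4C/\alpha$ additions, and the pool size never exceeds $J$.

The total number of oracle calls is therefore $O(HJ(C+H)/\tau)$. Together with Section C.1, this proves the complexity claims.

### C.3 Proof of Theorem 3

Fix a comparator $\pi^\star\in\Pi^H$, and let $\nu_t$ refer to the final pools. Define clipped occupancies by
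$$w_1=\mu,\qquad u_{t+1}=\sum_xw_t(x)\,T(\cdot\mid x,\pi_t^\star),\qquad w_{t+1}=\min(u_{t+1},K\nu_{t+1}).$$
All of these measures have mass at most 1.

**Lemma 5 (Change of measure).** *If $F$ is bounded and $\nu_t(gF)\le\tau$ for all $g\in\mathcal G$, then $w_t(F)\le K\tau$.*

**Proof.** For $t=1$, take $g=\mathcal X$. For $t>1$, both $u_t$ and $\nu_t$ are summable combinations of transition rows. So $g_z=\{u_t>z\nu_t\}$ is represented in $\mathcal G$ for every $z$. Pointwise, $w_t=\int_0^Kg_z\,\nu_t\,dz$. Integrating the hypothesis over $z$ proves the claim. ∎

The function $F$ may take both signs. This is what removes the need for policy completeness.

**Planning guarantee.** Consider a call PLAN$(\text{reward},h)$. The pools for steps $1,\dots,h$ are already final. Let $\hat V_t=Q_t(\cdot,\hat\pi_t)\ge0$, with $\hat V_{h+1}=0$, and let $r_t^\star(x)$ be the expected immediate reward under $\pi_t^\star$. The stopping condition for (2) and Lemma 5 give
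$$w_t(\hat V_t)\ge w_t(Q_t(\cdot,\pi^\star_t))-K\tau=w_t(r_t^\star)+u_{t+1}(\hat V_{t+1})-K\tau .$$
Since $u_{t+1}\ge w_{t+1}$ and $HK\tau=\alpha$, telescoping yields
$$\text{value of }\hat\pi\ \ge\ \sum_{t\le h}w_t(r_t^\star)-\alpha. \tag{8}$$

**Little mass is clipped.** Consider the last iteration of the main loop at step $h$, in which $\nu_{h+1}$ is final. Its policy reaches $B$ with probability at most $\alpha$. For this reward the sum in (8) equals $u_{h+1}(B)$, so $u_{h+1}(B)\le2\alpha$.

Let $g^\star=\{u_{h+1}>K\nu_{h+1}\}$. This set is represented in $\mathcal G$, and $\nu_{h+1}(g^\star)\le1/K$. Apply Lemma 5 to the stopping condition for (3), with $\pi=\pi_h^\star$ and $g'=g^\star$. This gives
$$u_{h+1}(g^\star\setminus B)\le\lambda\,\nu_{h+1}(g^\star)+K\tau\le2\alpha .$$
Clipping occurs only on $g^\star$. Hence $u_{h+1}-w_{h+1}$ has mass at most $u_{h+1}(g^\star)\le4\alpha$.

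**Wrapping up.** Let $V^\star_t\in[0,1]$ be the value functions of $\pi^\star$ for the external reward. Unrolling $w_t(V_t^\star)=w_t(r_t^\star)+u_{t+1}(V^\star_{t+1})$ gives
$$V(\pi^\star)=\sum_{t=1}^Hw_t(r_t^\star)+\sum_{t=2}^H(u_t-w_t)(V_t^\star)\le\sum_{t=1}^Hw_t(r^\star_t)+4\alpha(H-1).$$
Applying (8) to the final call shows that $V(\hat\pi)\ge V(\pi^\star)-4H\alpha=V(\pi^\star)-\epsilon$. ∎

## D Proof of the Dichotomy

### D.1 Separating axioms imply screening

Fix a step $h$ and an action $a$. Consider the abstract policy that acts uniformly before step $h$ and then plays $a$. The action at step $h$ is constant, so a separating axiom gives $x\perp x'\mid\mathsf W'$ for some $\mathsf W'\subseteq\{s,s'\}$. Since $s$ is a function of $x$ and $s'$ is a function of $x'$, it follows that $x\perp x'\mid s,s'$.

Every $x\in\mathcal X_h$ has positive probability under this policy. So whenever $p(s'\mid x,a)>0$, the law of $x'$ given $(x,a,s')$ depends only on $(s,a,s')$. This is screening, which proves Theorem 4(a).

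### D.2 The hard family

Actions are bits. At step $h$ the environment draws a fresh uniform bit $b_h$ and shows
$$x_h=(z_1,\dots,z_{h-1},\ b_h,\ a_{h-1}),\qquad\text{where } z_t=b_t\oplus a_t\text{ and }a_0=0 .$$
In instance $\vartheta\in\{0,1\}^H$, the only reward is $r_H=\mathbf 1\{z_{1:H}=\vartheta\}$. The policy $\pi_\vartheta(x_h)=b_h\oplus\vartheta_h$ has value 1.

The abstraction $\phi_\vartheta(x_h)$ consists of $a_{h-1}$ and a status.

- If $z_{1:h-1}=\vartheta_{1:h-1}$, the status is "alive with bit $b_h\oplus\vartheta_h$".
- Otherwise it is "dead since $t$", where $t$ is the first index with $z_t\ne\vartheta_t$.

Thus $N\le2H+2$. Let $\Phi=\{\phi_\vartheta\}$ and $\Pi=\{\pi_\vartheta\}$. Under every abstract policy, $\phi_\vartheta$ has three properties.

**(P1) $x\perp(a,s')\mid s$.** From an alive state, playing the status bit leads to an alive state with a fresh bit, and the other action leads to "dead since $h$". A dead status never changes. So the law of $s'$ given $(x,a)$ depends only on $(s,a)$. The same is true of the reward, so $\phi_\vartheta$ is a bisimulation. Finally, the law of $a$ depends only on $s$.

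**(P2) $x'\perp(s,a)\mid s'$.** An alive abstract state determines the observation. If the status at step $h$ is "dead since $t$", then $z_{1:t}$ is determined, and the bits $b_{t+1},\dots,b_h$ remain uniform given the abstract history. Hence $(z_{t+1},\dots,z_{h-1},b_h)$ is uniform given that history. In both cases, the law of the observation depends only on the current abstract state.

**(P3) $a$ is a function of $s'$.** This holds by construction.

### D.3 Every admissible non-separating axiom holds

Take such an axiom. Add $s$ to each of its three sets that contains $x$, and add $s'$ to each that contains $x'$. Then delete the members of $\mathsf W$ from $\mathsf U$ and $\mathsf V$. This changes neither its meaning nor whether it is separating. If $\mathsf U$ or $\mathsf V$ is now empty, the axiom is trivial, so assume otherwise.

We first use admissibility. Consider the two-step Block MDP and abstract policy under which $(s,a,s')\in\{0,1\}^3$ has law proportional to $1+\mathbf 1\{s=a=s'=1\}$. Let each observation consist of its state and an independent fair bit. In this example, none of $s,a,s'$ is determined by the other two. Any two of them are dependent, both marginally and given the third. So $\mathsf U$ and $\mathsf V$ cannot both meet $\{s,a,s'\}$.

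By symmetry, assume $\mathsf U\subseteq\{x,x'\}$. By our normalization, $x\in\mathsf U$ forces $s\in\mathsf W$, and $x'\in\mathsf U$ forces $s'\in\mathsf W$.

The set $\mathsf V$ cannot share an observation with $\mathsf U$, because in the example that observation is not determined by $\mathsf W$. It cannot contain the other observation, because the axiom is not separating. Hence $\mathsf V\subseteq\{s,a,s'\}$, and three cases remain.

- If $x'\notin\mathsf U\cup\mathsf W$, then $\mathsf U=\{x\}$ and $s\in\mathsf W$. The axiom follows from (P1).
- If $x\notin\mathsf U\cup\mathsf W$, then $\mathsf U=\{x'\}$ and $s'\in\mathsf W$. The axiom follows from (P2).
- Otherwise $s,s'\in\mathsf W$, so $\mathsf V=\{a\}$. The axiom follows from (P3).

### D.4 The sample lower bound

The dynamics do not depend on $\vartheta$. Fix an algorithm that uses at most $n$ episodes, and fix its random seed and all the bits $b_h$ drawn during learning. Run it with every reward set to zero. It produces at most $n$ strings $z_{1:H}$ and outputs a policy. That policy generates at most two strings with probability at least $1/2$ each.

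If $\vartheta$ is none of these at most $n+2$ strings, then the real run is identical and the output has value below $1/2$. For uniform $\vartheta$, the success probability is therefore at most $(n+2)/2^H$. Success with probability $1/2$ requires $n\ge2^{H-1}-2$. This proves Theorem 4(b). ∎
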